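# Two Like-Minded Contacts Suffice: Collaborative Heterogeneous Bandits under a Local Promise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents, each playing its own $K$-armed bandit. Every agent has a list of contacts and is promised that at least $h$ of them share its best arm, but it is not told which ones. For arbitrary lists, we determine exactly how fast the optimal $\log T$ coefficient of the group regret grows with $K$. The rate is a fractional covering number, and an algorithm that exchanges only arm IDs approaches it. For random lists of length $d$, with $\rho=d/h$ above an absolute constant and $K\ge\rho$, the optimal group regret is $\Theta\big((K\Phi+N\rho)\Delta^{-1}\log T\big)$. Here $\Delta$ is the smallest gap, $\Phi=\Theta(N/\log_d N)$ if $h=1$, and $\Phi=\Theta(\rho^{h/(h-1)})$ if $h\ge2$. Thus one like-minded contact permits only a logarithmic gain from collaboration, while two permit a gain linear in $N$.

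## 1 Introduction

Agents that face the same multi-armed bandit can divide the work of exploration. When their bandits differ, an agent must also decide whose advice applies to it. Chawla, Vial, Shakkottai and Srikant [1] study this problem for $N$ agents who learn $M$ bandits and exchange arm recommendations over a complete graph. Their *context unaware* agents rely on a global promise: each bandit is learnt by $\Theta(N/M)$ agents. Their *partially context aware* agents are also told the names of $r-1$ peers learning the same bandit.

We ask what remains of collaboration when the promise is local and no peer is named. An agent knows only that at least $h$ of its $d$ contacts share its best arm. Nothing is assumed about the number or the sizes of the groups. *How large must $h$ be for collaboration to pay?*

**Problem Motivation:** A user of a review site follows twenty other users. She may be confident that a few of them share her taste, without knowing which ones or how common her taste is. If she leaves an item for others to try, she risks belonging to a small circle in which everybody has done the same. The cost of exploration therefore depends on which circles could be hiding in the network.

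### 1.1 Key Contributions

**Algorithm:** In Algorithm 1, every agent tests every arm at a fraction of the usual confidence level, and each recommendation raises that fraction. The algorithm uses $O(\log T)$ rounds of communication. Unlike [1], it does not assume that a member of each group was initially assigned the group's best arm (Theorem 1).

**Arbitrary lists:** We define a fractional covering number $\Phi$ of the lists. As $K$ grows, the optimal group regret per arm is exactly $2\Phi\Delta^{-1}\log T$ to first order (Corollary 2 and Theorem 6).

**A transition at two contacts:** For random lists, we determine the optimal group regret up to absolute constants (Theorem 3 and Corollary 8):

| Promise | Optimal group regret, in units of $\Delta^{-1}\log T$ |
|---|---|
| none | $\Theta(KN)$ |
| $h=1$ | $\Theta(KN/\log_d N+Nd)$ |
| $h\ge2$ | $\Theta(K\rho^{h/(h-1)}+N\rho)$ |

The context unaware bound of [1] is $O(KM+NM)$, and on the complete graph $\rho\approx M$. Random lists of bounded length attain the corresponding rate $O(K\rho+N\rho)$ for all $K$ if and only if $h=\Omega(\log\rho)$.

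**Lower bounds:** Our lower bounds allow unlimited communication. The term $K\Phi$ is incurred even when all agents happen to face the same bandit.

### 1.2 Related Work

The closest work is [1]. We take from it, and from [2, 3], the use of phases and the recommendation of the most played arm. Those algorithms give each agent a fixed *sticky set* of arms and assume that each group's best arm lies in the sticky set of one of its members. Vial, Shakkottai and Srikant [4] treat general undirected graphs with malicious agents. Their regret per agent is $O((K/n+d_{\rm mal})\Delta^{-1}\log T)$, where $d_{\rm mal}$ counts malicious neighbors. They require the sticky set assumption and a connected group of $n$ honest agents. Our agents are all honest, but neither requirement is part of our model.

Latent groups with identical means are studied in [5, 6], and Lu and Zhang [7] obtain the minimax rate up to logarithmic factors. Tasks that share only a small set of best arms appear in [8]. These works constrain the number of groups or of best arms. The graph model of [9] exploits similarity along all edges. We are not aware of earlier regret results under a promise about an unidentified part of each neighborhood.

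Our lower bounds use the change of measure approach of Graves and Lai [10]. A different fractional covering problem governs bandits with side observations [11]. The term *cohesive* is adapted from Morris [12], and our splits are relatives of internal partitions [13]. The confidence radius is Robbins's [14]. The second moment argument follows the pattern of [15, 16] and uses the small subgraph conditioning method of Robinson and Wormald, in the form given by Janson [17].

## 2 Problem Setup

There are $N\ge2$ agents and $K\ge2$ arms. Agent $i$ has mean rewards $\mu_{i,k}\in[0,1]$, a unique best arm $k^*(i)$, and gaps $\Delta_{i,k}=\mu_{i,k^*(i)}-\mu_{i,k}$. Let $\Delta$ be the smallest positive gap. At each time, every agent plays an arm and observes its mean plus centered $1$-subgaussian noise. The noise is i.i.d. over the plays of a pair $(i,k)$ and independent across pairs. If $T_k^{(i)}(T)$ counts the plays of $k$ by $i$ up to time $T$, the individual and group regrets are
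$$R_T^{(i)}=\sum_k\Delta_{i,k}T_k^{(i)}(T),\qquad \mathrm{Reg}(T)=\sum_iR_T^{(i)}.$$

Fix $h\ge1$. Agent $i$ has a list $f(i)\subset[N]\setminus\{i\}$ of at least $h$ contacts. The lists need not be symmetric.

- A set $U\subset[N]$ is *$s$-cohesive* if $|f(i)\cap U|\ge s$ for all $i\in U$. *Cohesive* means $h$-cohesive. The empty set is cohesive, and so is any union of cohesive sets.
- An instance is *homophilous* if every *class* $\mathcal I_k=\{i:k^*(i)=k\}$ is cohesive. Agents in one class may have different means.
- A *split* is a nonempty cohesive set whose complement is cohesive.

The *covering number* of the lists is
$$\Phi=\min\Big\{\sum_ia_i:\ a\ge0,\ \ \sum_{i\in U}a_i\ge1\text{ for every split }U\Big\}.$$
For example, if everyone lists everyone else, $N=Mn$ and $h=n-1$, then $\Phi=M$. If the lists form disjoint cliques of size $r$ and $h=r-1$, then $\Phi=N/r$. These examples correspond to the two kinds of knowledge in [1].

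A policy may depend on the lists and may communicate without restriction. It is *uniformly efficient* if $\mathbb E[\mathrm{Reg}(T)]=o(T^\gamma)$ for all $\gamma>0$ on every homophilous instance with standard Gaussian noise. We study
$$C_K=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \limsup_{T\to\infty}\frac{\Delta\,\mathbb E[\mathrm{Reg}(T)]}{2\log T},$$
taken over these policies and instances. With this normalization, the best value achievable without collaboration is $N(K-1)$.

## 3 *Shared Confidence* Algorithm

### 3.1 Key Algorithmic Principles

**Shares –** An agent that explores an arm at confidence level $x\log t$ overlooks it with probability about $t^{-x}$. Rewards are independent across agents. So a set of agents whose shares $x$ sum to one all overlook the arm with probability about $1/t$.

**Arm Recommendations –** When some members of a class have found its best arm, the remaining members no longer hold enough shares. Recommendations from the former make up the difference.

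### 3.2 Algorithm Description

Agent $i$ receives a parameter $\alpha=1+\varepsilon\in(1,2]$, a base share $a_i\ge0$, and weights $w_{i,v}\ge0$ for $v\ne i$. Define
$$\Lambda=\log\frac{2\alpha N}{\varepsilon},\qquad \beta(s,z)=\frac{\sqrt{(s+1)(2z+\log(s+1))}}{s},\qquad\beta(0,z)=\infty .$$

> **Algorithm 1** (at agent $i$). Phase $j=1,2,\dots$ consists of the times $2^{j-1}\le t<2^j$. In phase $j$:
>
> 1. For each arm $k$, set
> $$x^{(i)}_{k,j}=\min\Big\{1,\ a_i+\sum_vw_{i,v}\mathbf 1(\mathcal O^{(v)}_{j-1}=k)\Big\},\qquad\theta^{(i)}_{k,j}=\Lambda+\alpha x^{(i)}_{k,j}\,j\log2.$$
> The sum is zero when $j=1$.
> 2. At each time $t$, play an arm maximizing $\widehat\mu_k^{(i)}(t-1)+\beta\big(T_k^{(i)}(t-1),\theta^{(i)}_{k,j}\big)$, where $\widehat\mu^{(i)}_k$ is the agent's own empirical mean.
> 3. At the end of the phase, let $\mathcal O_j^{(i)}$ be the arm played most during it. Obtain $\mathcal O_j^{(v)}$ from each $v$ with $w_{i,v}>0$.

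### 3.3 Condition on the Weights

We call $(a,w)$ *admissible* for an instance if every class $F$ and every nonempty $U\subset F$, including $U=F$, satisfy
$$\sum_{i\in U}\Big(a_i+\sum_{v\in F\setminus U}w_{i,v}\Big)\ge1.\tag{1}$$
Corollaries 2 and 4 give weights that are admissible for all homophilous instances at once.

### 3.4 Regret Guarantee

**Theorem 1.** *Suppose that all agents run Algorithm 1 with admissible weights, and let $x_{i,k}=\min\{1,a_i+\sum_{v\in\mathcal I_k}w_{i,v}\}$. Then for every $i$ and $T$,*
$$\mathbb E[R_T^{(i)}]\le\sum_{k\ne k^*(i)}\frac{2\alpha^3x_{i,k}}{\Delta_{i,k}}\log T+O\Big(\frac{K}{\varepsilon\Delta^2}\log^2\frac{NK}{\varepsilon\Delta}\Big),$$
*where the implied constant is absolute.*

**Remarks:**

**1. Regret scaling –** The shares in Theorem 1 satisfy
$$\sum_{k\ne k^*(i)}x_{i,k}\le(K-1)a_i+\sum_{v:\,k^*(v)\ne k^*(i)}w_{i,v}.\tag{2}$$
The additive term does not depend on the lists. It grows with $K$, so the full gain appears only for large $T$, as in the bounds of [1].

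**2. Group regret –** Choosing $a$ to attain $\Phi$ gives the following bound.

**Corollary 2.** *For arbitrary lists, $C_K\le(K-1)\Phi+2\sum_i|f(i)|$.*

**3. Comparison with sticky sets –** Suppose fixed sticky sets satisfy the assumption of [1] on every homophilous instance. Then the holders of each arm must meet every split, so they form an *integral* cover. In the complete example of Section 2 with $M\ge2$, this takes $N-n+1$ holders per arm. Fractional shares need a total of only $M$.

### 3.5 Proof Sketch (Theorem 1)

Let $Z_i$ be the confidence level, beyond $\Lambda$, that agent $i$ needs to remain optimistic about its best arm. The $Z_i$ are independent, have exponential tails, and are usually zero. Once $\alpha j\log2\ge\sum_iZ_i$, condition (1) shows that some agent not yet known to be optimistic has a sufficient share. That agent then recommends its best arm, and the argument repeats. Independence bounds the expected duration of this cascade. The details are in Appendix A.

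## 4 Random Contact Lists

Now let the lists be independent, with $f(i)$ a uniform $d$-subset of $[N]\setminus\{i\}$, and put $\rho=d/h$. The instance may be chosen after the lists are drawn. We fix $d$ and $h$, and write *w.h.p.* for "with probability tending to one as $N\to\infty$". Numerical constants are not optimized.

### 4.1 Regret Guarantee

**Theorem 3.** *If $\rho\ge2000$, then w.h.p.*
$$\Phi=\begin{cases}\Theta(N/\log_dN),&h=1,\\ \Theta(\rho^{h/(h-1)}),&h\ge2,\end{cases}$$
*where the implied constants are absolute.*

For $h\ge2$, an agent needs to know only $N$, $h$ and its own list.

**Corollary 4.** *Let $d\ge h\ge2$. W.h.p., the weights*
$$a_i=\frac{100\rho^{h/(h-1)}}N,\qquad w_{i,v}=\frac2h\mathbf 1(v\in f(i))$$
*are admissible for every homophilous instance. Each agent then has regret $O\big((K\rho^{h/(h-1)}/N+\rho)\Delta^{-1}\log T\big)$ for large $T$.*

**Remarks:**

**1. Benefit of collaboration –** For $h\ge2$ and $K\ge N$, collaboration reduces the regret by a factor proportional to $N$. For $h=1$, Theorems 3 and 6 limit the factor to $O(\log_dN)$, whatever $K$ and the communication protocol are.

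**2. Lists drawn after the groups –** The algorithm also applies when the groups are fixed first, as in [1].

**Corollary 5.** *Suppose that each of $M$ bandits is learnt by at least $n$ agents. Let each list contain $h\ge2$ other members of its owner's group, sampled uniformly and independently across agents, and $d-h$ arbitrary agents. With probability $1-O_h(M/n)$, the weights $a_i=100/n$ and $w_{i,v}=\frac2h\mathbf 1(v\in f(i))$ are admissible. Each agent then has regret $O\big((K/n+(d-h)/h)\Delta^{-1}\log T\big)$ for large $T$.*

For $n=\Theta(N/M)$ and $d=O(h)$, the coefficient is $O(MK/N+1)$. With $r-1$ named peers, the coefficient in [1] is $O(MK/N+M/r)$.

### 4.2 Proof Sketch (Theorem 3)

For $h=1$, the minimal nonempty cohesive sets are directed cycles. Few cycles are much shorter than $\log_dN$, and a constant fraction of the agents can be covered by disjoint cycles of length $O(\log_dN)$.

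For $h\ge2$, a union bound shows that every nonempty cohesive set has $\Omega(N\rho^{-h/(h-1)})$ members. The main difficulty is the converse. Pruning a fixed partition of the agents yields only about $\rho$ cohesive sets. We use a weighted second moment argument to show that a partition into $\Omega(\rho^{h/(h-1)})$ cohesive sets nevertheless exists. The weights reduce the usual optimization over overlap matrices to an inequality in one variable. The details are in Appendix B.

## 5 Lower Bounds

The first bound matches the leading term of Corollary 2.

**Theorem 6.** *For arbitrary lists, $C_K\ge(K-1)\Phi$. Consequently, $\lim_{K\to\infty}C_K/K=\Phi$.*

Its proof uses only instances with one or two distinct bandits. It therefore also holds if agents in a class must have identical means, as agents in a group do in [1]. The next bound does use the freedom for means to differ within a class.

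**Theorem 7.** *For random lists with $\rho\ge2000$, w.h.p. $C_K\ge\frac N4\lfloor\rho/100\rfloor$ for all $K\ge\rho$.*

Both theorems are proved in Appendix D. Combining them with Theorem 3, Corollary 2 (for $h=1$) and Corollary 4 (for $h\ge2$) gives our main result.

**Corollary 8.** *For random lists with $\rho\ge2000$, w.h.p. the following holds for all $K\ge\rho$, with absolute implied constants:*
$$C_K=\begin{cases}\Theta(KN/\log_dN+Nd),&h=1,\\ \Theta(K\rho^{h/(h-1)}+N\rho),&h\ge2.\end{cases}$$

## Appendix A: Proof of Theorem 1

For a pair $(i,k)$, let $S_s$ be the sum of its first $s$ noise terms. Averaging $e^{\lambda S_s-\lambda^2s/2}$ over a standard Gaussian $\lambda$ shows that $(s+1)^{-1/2}\exp\big(S_s^2/(2(s+1))\big)$ is a nonnegative supermartingale starting at $1$ [14]. Let $W_{i,k}\ge0$ be the supremum of its logarithm over $s\ge0$. The $W_{i,k}$ are independent. By Ville's inequality and the definition of $W_{i,k}$,
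$$\mathbb P(W_{i,k}>z)\le e^{-z},\qquad |S_s|/s\le\beta(s,W_{i,k})\quad\text{for all }s\ge1.\tag{3}$$

Put $Z_i=(W_{i,k^*(i)}-\Lambda)_+$. Agent $i$ is *optimistic* in phase $j$ if $\alpha x^{(i)}_{k^*(i),j}\,j\log2\ge Z_i$. By (3), the index of its best arm is then at least $\mu_{i,k^*(i)}$ throughout the phase. Let $L=\log(32N/(\varepsilon^3\Delta^2))$.

### A.1 Intermediate Results

**Lemma 9.** *If $i$ is optimistic in phase $j$ and makes its $y$-th overall play of $k\ne k^*(i)$ in that phase, then*
$$y\le\Delta_{i,k}^{-2}\Big(2\alpha^3x^{(i)}_{k,j}\,j\log2+\frac8\varepsilon(W_{i,k}+L)\Big).$$

*Proof.* The case $y=1$ is clear, so let $s=y-1\ge1$. Write $\delta=\Delta_{i,k}$, $W=W_{i,k}$ and $\theta=\theta^{(i)}_{k,j}$. Optimism and (3) give $\delta\le\beta(s,\theta)+\beta(s,W)$. Since $(u+v)^2\le\alpha u^2+(\alpha/\varepsilon)v^2$ and $s^2/(s+1)\ge y-2$,
$$\delta^2(y-2)\le2\alpha\theta+\frac4\varepsilon(W+\log y).$$
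Apply $\log y\le\eta y+\log(1/\eta)-1$ with $\eta=\varepsilon^2\delta^2/(4\alpha)$, and use $2\delta^2\le4/\varepsilon$. This gives
$$\frac{\delta^2y}\alpha\le2\alpha\theta+\frac4\varepsilon\Big(W+\log\frac8{\varepsilon^2\Delta^2}\Big).$$
Substituting for $\theta$ and using $2\alpha^2\Lambda\le(8/\varepsilon)\log(4N/\varepsilon)$ proves the claim. ∎

**Lemma 10.** *There is a random phase $\tau_{\rm stab}$, independent of $(Z_i)_i$, such that any agent optimistic in a phase $j\ge\tau_{\rm stab}$ recommends its best arm at the end of that phase. Moreover,*
$$\mathbb E[2^{\tau_{\rm stab}}]=O\Big(\frac K{\varepsilon\Delta^2}\log^2\frac{NK}{\varepsilon\Delta}\Big).$$

*Proof.* Let $W^*=\max\{W_{i,k}:i\in[N],\,k\ne k^*(i)\}$ and $Q=20K(W^*+L)/(\varepsilon\Delta^2)$. Both are independent of $(Z_i)_i$. By Lemma 9, an optimistic agent makes at most $Qj$ suboptimal plays in phase $j$.

Set $\tau_{\rm stab}=\min\{j\ge1:2^j>4Qj\}$. Since $2^j/j$ is nondecreasing, $Qj$ is less than half the phase length for all $j\ge\tau_{\rm stab}$. This proves the first claim.

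For $j=\tau_{\rm stab}-1\ge1$ we have $2^j\le4Qj\le8Q2^{j/2}$. Hence $j\le2\log_2(8Q)$ and $2^{\tau_{\rm stab}}\le16Q\log_2(8Q)$. The expectation bound follows from $\mathbb P(W^*>z)\le NKe^{-z}$. ∎

**Lemma 11.** *There is a random phase $\tau$ with $\mathbb E[2^\tau]\le2e\,\mathbb E[2^{\tau_{\rm stab}}]$ such that, in all phases $j\ge\tau$, every agent is optimistic and recommends its best arm.*

*Proof.* Define
$$Z=\sum_iZ_i,\qquad U_0=\{i:Z_i>0\},\qquad j_0=\tau_{\rm stab}+\Big\lceil\frac Z{\alpha\log2}\Big\rceil,\qquad\tau=j_0+|U_0|.$$
We construct sets $U_l$ of size $|U_0|-l$ such that agents outside $U_l$ are optimistic in all phases $j\ge j_0+l$. The set $U_0$ has this property.

Given a nonempty $U_l$, choose a class $F$ that meets it and put $U=U_l\cap F$. For $i\in U$, let $\xi_i=\min\{1,a_i+\sum_{v\in F\setminus U}w_{i,v}\}$. By (1), $\sum_{i\in U}\xi_i\ge1$. Since $\sum_{i\in U}Z_i\le Z$, some $i\in U$ has $Z_i\le\xi_iZ$.

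By Lemma 10, all agents in $F\setminus U$ recommend $k^*(i)$ from phase $j_0+l$ onward. Thus for $j\ge j_0+l+1$,
$$\alpha x^{(i)}_{k^*(i),j}\,j\log2\ge\xi_iZ\ge Z_i.$$
We may therefore take $U_{l+1}=U_l\setminus\{i\}$. So all agents are optimistic from phase $\tau$ onward, and Lemma 10 applies to them.

Finally, (3) gives $\mathbb P(Z_i>z)\le e^{-\Lambda-z}$ for $z\ge0$. Hence
$$\mathbb E\big[2^{\mathbf 1(Z_i>0)}e^{Z_i/\alpha}\big]\le1+2e^{-\Lambda}\frac\alpha\varepsilon=1+\frac1N.$$
Since $2^\tau\le2\cdot2^{\tau_{\rm stab}}\prod_i2^{\mathbf 1(Z_i>0)}e^{Z_i/\alpha}$, independence completes the proof. ∎

### A.2 Completing the proof of Theorem 1

An agent's regret through phase $\tau$ is at most $2^\tau$. In later phases, $x^{(i)}_{k,j}=x_{i,k}$ for $k\neq k^*(i)$. Every phase that starts by time $T$ has $j\log2\le\log(2T)$. By Lemma 9 and $\mathbb E[W_{i,k}]\le1$,
$$\mathbb E[R^{(i)}_T]\le\mathbb E[2^\tau]+\sum_{k\ne k^*(i)}\frac{2\alpha^3x_{i,k}\log(2T)+8(1+L)/\varepsilon}{\Delta_{i,k}}.$$
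Lemmas 10 and 11 bound the first term. ∎

## Appendix B: Proof of Theorem 3

View the lists as a digraph with edges $i\to v$ for $v\in f(i)$. Let $e(U)=\sum_{i\in U}|f(i)\cap U|$. All our lower bounds on $\Phi$ use the fact that $q$ disjoint splits force $\Phi\ge q$.

We also use the following estimate. Let $A$ and $B$ be fixed disjoint sets, and put $\lambda=d|A|/N>0$. For $i\in B$, the count $|f(i)\cap A|$ is hypergeometric, with mean at least $\lambda$ and variance at most its mean. By Chebyshev's inequality and independence,
$$\mathbb P\big(|f(i)\cap A|\le\lambda/2\text{ for all }i\in B\big)\le(4/\lambda)^{|B|}.\tag{4}$$

### B.1 Intermediate Results

**Lemma 12.** *Fix integers $d\ge s\ge2$ and let $g_s=\frac N{100}(s/d)^{s/(s-1)}$. With probability $1-O_d(1/N)$, every $U$ with $1\le|U|\le g_s$ satisfies $e(U)\le s(|U|-\frac12)$.*

*Proof.* Let $u=|U|$. If $u\le s$, then $e(U)\le u(u-1)\le s(u-1)$.

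Otherwise $u\ge3$. Put $x=u/N$ and $t=\lceil s(u-\frac12)\rceil\ge5su/6$. Order each list uniformly at random. Any $t$ specified entries of the lists of $U$ all lie in $U$ with probability at most $x^t$. Since $1/N\le4dx/s\le1$,
$$\mathbb P(e(U)\ge t)\le\binom{du}tx^t\le\Big(\frac{4dx}s\Big)^t\le N^{s/2}\Big(\frac{4dx}s\Big)^{su}.$$
There are at most $(e/x)^u$ sets of size $u$, and $e\,4^s\le50^{s-1}$. So the probability of a violation at size $u$ is at most
$$N^{s/2}\big(u/(2g_s)\big)^{(s-1)u}.$$
The terms with $3\le u\le\log^2N$ sum to at most $N^{3-5s/2+o(1)}\le N^{-2+o(1)}$. The remaining terms sum to at most $N^{s/2+1}2^{-\log^2N}$. ∎

**Lemma 13.** *If $h=1$ and $d\ge2000$, then w.h.p. there are $\Omega(N/\log_dN)$ disjoint splits.*

*Proof.* First, w.h.p. every set $S$ with $|S|\ge N/2$ contains a nonempty $(d/8)$-cohesive set $S'$. To see this, repeatedly delete from $S$ an agent with fewer than $d/8$ remaining contacts. If nothing survives, let $B$ be the first $\lfloor N/4\rfloor$ deleted agents and let $A=S\setminus B$. Then $|A|\ge N/4$, and each agent in $B$ has fewer than $d/8$ contacts in $A$. By (4), such a pair exists with probability at most $3^N(16/d)^{\lfloor N/4\rfloor}=o(1)$.

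Next, assume the conclusion of Lemma 12 for $s=2$ and for $s=\lfloor d/16\rfloor$. We have $g_2=N/(25d^2)$ and $g_{\lfloor d/16\rfloor}\ge c_0N$, where $c_0=10^{-6}$. For $v\in S'$, let $X_t$ be the set reachable from $v$ in at most $t$ steps inside $S'$. Then $e(X_{t+1})\ge d|X_t|/8$. Therefore:

- if $|X_{t+1}|\le g_2$, then $|X_{t+1}|\ge(d/16)|X_t|$;
- if $|X_{t+1}|\le c_0N$, then $|X_{t+1}|\ge2|X_t|$.

It follows that $|X_R|>c_0N$ for
$$R=\Big\lceil\frac{\log N}{\log(d/16)}\Big\rceil+\lceil\log_2(25d^2)\rceil,$$
and $R=O(\log_dN)$ for large $N$.

Chvátal and Szemerédi [18] proved that a digraph with $n$ vertices and minimum out-degree $\delta\ge1$ has a directed cycle of length at most $2n/(\delta+1)$. Apply this to the digraph on $S'$ that joins each agent to the other agents it reaches within $R$ steps. We obtain a closed walk, and hence a directed cycle, of length at most $2R/c_0$ in $S$. Removing such cycles while at least $N/2$ agents remain yields at least $c_0N/(4R)$ disjoint cycles.

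For each of these cycles $C$, let $U_C\supset C$ be the set of agents from which every infinite walk meets $C$. An agent on $C$ has a contact on $C$. An agent in $U_C\setminus C$ has all its contacts in $U_C$. An agent outside $U_C$ has a contact outside $U_C$. Thus $U_C$ is a split.

Finally, suppose $v\in U_C\cap U_{C'}$ for disjoint cycles $C$ and $C'$. Walk from $v$ until first meeting one of them, and then follow that cycle forever. This walk avoids the other cycle, a contradiction. ∎

**Lemma 14.** *Let $h\ge1$, $\rho\ge2000$ and $q=\lfloor\rho/100\rfloor$. W.h.p., $[N]$ can be partitioned into $(h+1)$-cohesive sets $F_1,\dots,F_{q+1}$, the last possibly empty, such that for each $m\le q$ at least $N/2$ agents have at least $h$ contacts in $F_m$.*

*Proof.* Fix disjoint sets $V_1,\dots,V_q$ of size $n=\lfloor N/q\rfloor$. For large $N$, any set $A$ with $|A|\ge n/2$ has $d|A|/N\ge d/(3q)\ge32h$.

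Repeatedly delete from $V_m$ an agent with at most $h$ remaining contacts, and call the surviving set $V_m'$. Suppose at least $\lfloor n/2\rfloor$ agents are deleted, and let $B$ be the first $\lfloor n/2\rfloor$ of them. Each has at most $h$ contacts in $V_m\setminus B$. By (4), this has probability at most $2^n8^{-\lfloor n/2\rfloor}=o(1)$. So w.h.p. $|V_m'|\ge n/2$.

Condition on the lists of $V_m$, which determine $V_m'$, and assume $|V'_m|\ge n/2$. There are at least $3N/4$ agents outside $V_m$. By (4), each independently has more than $h$ contacts in $V_m'$ with probability at least $7/8$. W.h.p. at least $N/2$ of them do.

Start with $F_m=V_m'$ for $m\le q$. While some unassigned agent has at least $h+1$ contacts in some $F_m$, add it to that set. Let $F_{q+1}$ be the agents left over. Each of them has at least $d-qh\ge h+1$ contacts in $F_{q+1}$. ∎

### B.2 Partitioning into Many Cohesive Sets

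We use the following consequence of [17, Theorem 1]. Here $(Y)_r$ denotes a falling factorial.

**Small subgraph conditioning.** *For each $N$, let $X\ge0$ have mean one, and let $Y_1,Y_2,\dots$ be nonnegative integer random variables on the same space. Let $\lambda_\ell>0$ and $\delta_\ell>-1$ be constants. Suppose that as $N\to\infty$:*

1. *every finite subfamily of the $Y_\ell$ converges in law to independent Poisson variables with means $\lambda_\ell$;*
2. *$\mathbb E[X\prod_\ell(Y_\ell)_{r_\ell}]\to\prod_\ell(\lambda_\ell(1+\delta_\ell))^{r_\ell}$ for every finitely supported sequence $(r_\ell)$ of nonnegative integers;*
3. *$\mathbb E[X^2]\to\exp(\sum_\ell\lambda_\ell\delta_\ell^2)<\infty$.*

*Then $X>0$ w.h.p.*

**Proposition 15.** *Let $h\ge2$, $b=\lfloor d/h\rfloor$ and $z=b^{1/(h-1)}$. If $z\ge40$, then w.h.p. $[N]$ can be partitioned into $q=\lfloor bz/40\rfloor$ nonempty cohesive sets.*

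*Proof.* Give each agent $d$ slots, filled independently and uniformly from $[N]$. The probability that no list contains its owner or a repeated entry tends to $e^{-d(d+1)/2}>0$. Conditioning on this event recovers our model, so statements that hold w.h.p. carry over.

Arrange the first $hb$ slots of each agent into $h$ blocks of size $b$. It suffices to find, w.h.p., a coloring that uses all $q$ colors and in which every block contains an entry of its owner's color. Note that $h/b=h/z^{h-1}\le2/z$.

**Step 1: The weighted count.** Fix sizes $n_m\in\{\lfloor N/q\rfloor,\lceil N/q\rceil\}$ summing to $N$, and put $p_m=n_m/N$. For a coloring $\sigma$ with these sizes, define
$$L_\sigma=\prod_{v\in[N]}\ \prod_{\text{blocks of }v}\frac{\#\{\text{entries of the block with color }\sigma(v)\}}{b\,p_{\sigma(v)}}.$$
This is the likelihood ratio of a law $\mathbb P_\sigma$ under which the blocks are independent. In each block of $v$, one uniformly chosen slot is filled uniformly from the agents of color $\sigma(v)$, and the other slots are filled uniformly from $[N]$.

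Let $X$ be the average of $L_\sigma$ over all such colorings. Then $\mathbb E[X]=1$, and $X>0$ implies that the required coloring exists.

For two colorings $\sigma,\sigma'$, let $n_{mm'}$ count the agents with colors $(m,m')$. Put $y_{mm'}=n_{mm'}/(Np_mp_{m'})\in[0,2q]$. A block of such an agent contributes to $\mathbb E[L_\sigma L_{\sigma'}]$ the factor
$$\frac{b(b-1)p_mp_{m'}+b\,n_{mm'}/N}{b^2p_mp_{m'}}=1+\frac{y_{mm'}-1}b.$$
Since $\sum p_mp_{m'}(y_{mm'}-1)=0$, we obtain
$$\mathbb E[X^2]=\mathbb E\exp\Big(N\sum_{m,m'}p_mp_{m'}\psi(y_{mm'})\Big),\tag{5}$$
where the right side averages over two independent uniform colorings and
$$\psi(y)=hy\log\Big(1+\frac{y-1}b\Big)-\frac hb(y-1).$$

**Step 2: An inequality in one variable.** Let $D(y)=y\log y-y+1$. We claim that there is $\gamma\in[\frac12,1)$ such that
$$\psi(y)\le\gamma D(y)\qquad\text{for }0\le y\le2q.\tag{6}$$
Put $y_0=b/(4h)\ge5$ and $y_1=bz/20\ge2q$. Taylor's theorem gives $D(y)\ge(y-1)^2/(2\max\{1,y\})$. So on $[0,y_0]$,
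$$\psi(y)\le\frac hb(y-1)^2\le\frac12D(y).$$

On $[y_0,y_1]$ we have $e(1+y/b)^h<y$. By convexity, it suffices to check this at the endpoints. At $y_0$, the left side is at most $e^{5/4}<5$. At $y_1$, it is at most $e(z/10)^h\le e\,bz/100<y_1$. Therefore, on this interval,
$$\psi(y)\le hy\log(1+y/b)<y(\log y-1)<D(y).$$
Compactness gives (6).

**Step 3: The second moment.** Put $H=N\sum p_mp_{m'}D(y_{mm'})$. By Stirling's formula, a table $(n_{mm'})$ with the prescribed margins has probability
$$\frac{(\prod_mn_m!)^2}{N!\prod_{m,m'}n_{mm'}!}=O_q\Big(N^{q-1/2}\prod_{m,m'}(n_{mm'}+1)^{-1/2}\Big)e^{-H}.$$
Fix $\gamma'\in(\gamma,1)$. We show that $\mathbb E[e^{\gamma'H}]$ is bounded in $N$.

- Tables with some $y_{mm'}<1/2$ have $H=\Omega_q(N)$. Their number and their prefactors are polynomial in $N$, so they contribute $o(1)$.
- The other tables have prefactor $O_q(N^{-(q-1)^2/2})$, and $H\ge c_q\sum(n_{mm'}-Np_mp_{m'})^2/N$ for some $c_q>0$. A Gaussian sum over the $(q-1)^2$ free entries shows that they contribute $O(1)$.

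By (6), the variables averaged in (5) are therefore uniformly integrable.

The quantity $N\sum p_mp_{m'}(y_{mm'}-1)^2$ is Pearson's statistic for a table with fixed margins. It converges in law to a $\chi^2$ variable with $(q-1)^2$ degrees of freedom. Also,
$$\psi(y)=\frac\kappa2(y-1)^2+O(|y-1|^3),\qquad\kappa=\frac{2h}b-\frac h{b^2}<1.$$
Hence
$$\mathbb E[X^2]\to(1-\kappa)^{-(q-1)^2/2}.\tag{7}$$

**Step 4: Cycles.** Regard each slot in a block as an edge between its owner and its entry. Let $Y_\ell$ count the cycles of length $\ell\ge1$ in this multigraph, ignoring directions, whose edges come from distinct blocks.

A cycle with a marked start and direction of traversal, of which there are $2\ell$ choices, is specified by its agents, the orientations of its edges, and their slots. Each edge has $hb$ possible slots, except that an agent owning both of its edges has $hb(hb-b)$ choices for the pair. Summing over orientations gives
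$$\mathbb E[Y_\ell]\to\lambda_\ell=\frac{(hb)^\ell\operatorname{tr}(A^\ell)}{2\ell},\qquad A=\begin{pmatrix}1&1\\1-1/h&1\end{pmatrix}.$$

Under $\mathbb P_\sigma$, a given slot of $v$ equals $v'$ with probability
$$\frac1N\Big(1-\frac1b+\frac{\mathbf 1(\sigma(v)=\sigma(v'))}{b\,p_{\sigma(v)}}\Big).$$
For uniform $\sigma$, the colors of boundedly many distinct agents are asymptotically independent and uniform. Let $P=(1-\frac1b)J/q+I/b$, where $J$ is the $q\times q$ all-ones matrix. Weighting by $X$ thus multiplies the probability of each counted $\ell$-cycle by a factor tending to
$$\operatorname{tr}(P^\ell)=1+\delta_\ell,\qquad\delta_\ell=(q-1)b^{-\ell}.$$

Now consider joint factorial moments. Vertex-disjoint cycles use distinct blocks, so their contributions factor in the limit. Any other tuple of distinct cycles has a union with more edges than vertices. Under either law, $t$ specified slots take specified values with probability $O(N^{-t})$, so these tuples contribute $O(1/N)$. This proves condition 2, and condition 1 follows by the method of moments.

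The spectral radius of $(h/b)A$ is less than $2h/b<1$. Therefore
$$\sum_\ell\lambda_\ell\delta_\ell^2=-\frac{(q-1)^2}2\log\det\Big(I-\frac hbA\Big)=-\frac{(q-1)^2}2\log(1-\kappa).$$
Together with (7), this is condition 3. Hence $X>0$ w.h.p. ∎

### B.3 Completing the proof of Theorem 3

Let $h=1$. Lemma 13 gives the lower bound. For the upper bound, put $\ell=\frac12\log_dN$. The expected number of agents on directed cycles of length at most $\ell$ is at most $\sum_{t\le\ell}2d^t\le4\sqrt N$. So w.h.p. there are at most $N^{2/3}$ such agents. Give them $a_i=1$, and give all others $a_i=1/\ell$. Every split contains a directed cycle, so it has weight at least one. Thus $\Phi\le N/\ell+N^{2/3}$.

Let $h\ge2$. By Lemma 12, w.h.p. every nonempty cohesive set has more than $g_h$ members. Hence $\Phi\le N/g_h=100\rho^{h/(h-1)}$.

For the lower bound, take $b$ and $z$ as in Proposition 15. Since $b\ge\rho/2$, we have $\rho^{h/(h-1)}\le4bz$. Every nonempty part of a partition into cohesive sets is a split. If $z\ge40$, Proposition 15 therefore gives $\Phi\ge\lfloor bz/40\rfloor$. If $z<40$, then $\rho^{h/(h-1)}\le160\rho$, and Lemma 14 gives $\Phi\ge\lfloor\rho/100\rfloor$. ∎

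## Appendix C: Proofs of the Corollaries

In each case we verify (1). The regret bounds then follow from Theorem 1 and (2).

**Corollary 2.** Let $a$ attain $\Phi$. Put $w_{i,v}=1$ if either of $i,v$ lists the other, and $w_{i,v}=0$ otherwise. Let $U$ be a nonempty subset of a class $F$. If an edge joins $U$ and $F\setminus U$ in either direction, (1) holds. Otherwise both sets are cohesive. The other classes are cohesive too, so $U$ is a split and $\sum_{i\in U}a_i\ge1$. Summing the regret bounds over agents and letting $\alpha\downarrow1$ proves the claim. ∎

**Corollary 4.** Assume the conclusion of Lemma 12 with $s=h$, and note that $a_i=1/g_h$. Let $U$ be a nonempty subset of a cohesive set $F$. If $|U|>g_h$, the base shares give (1). Otherwise at least $h|U|-e(U)\ge h/2$ edges lead from $U$ to $F\setminus U$, and each has weight $2/h$. ∎

**Corollary 5.** Apply Lemma 12 with $d=s=h$ to the sampled contacts inside each group, and take a union bound over the groups. A class $F$ is a union of groups. Given a nonempty $U\subset F$, choose a group $V$ that meets it. If $|U\cap V|>|V|/100$, the base shares give (1). Otherwise at least $h/2$ sampled edges lead from $U\cap V$ to $V\setminus U\subset F\setminus U$. ∎

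## Appendix D: Proofs of Lower Bounds

Fix a homophilous assignment of best arms and a uniformly efficient policy. Consider the Gaussian instance $\mu_{i,k}=\frac12\mathbf 1(k=k^*(i))$, for which $\Delta=\frac12$. Put $y_{i,k}(T)=\mathbb E[T_k^{(i)}(T)]/(8\log T)$. Then
$$\frac{\Delta\,\mathbb E[\mathrm{Reg}(T)]}{2\log T}=\sum_i\sum_{k\ne k^*(i)}y_{i,k}(T).\tag{8}$$

**Lemma 16.** *Let $U$ be nonempty and disjoint from $\mathcal I_k$. If moving $U$ into class $k$ leaves the assignment homophilous, then $\liminf_{T\to\infty}\sum_{i\in U}y_{i,k}(T)\ge1$.*

*Proof.* For $\eta\in(0,\frac12]$, define a second instance by raising $\mu_{i,k}$ to $\frac12+\eta$ for all $i\in U$. It is homophilous. By the chain rule [19, Lemma 15.1], the divergence between the two laws of the joint history of all agents is
$$\mathrm{KL}=\tfrac12\big(\tfrac12+\eta\big)^2\sum_{i\in U}\mathbb E[T^{(i)}_k(T)].$$
Fix $i\in U$ and let $E=\{T_k^{(i)}(T)>T/2\}$. With primes denoting the second instance, the Bretagnolle–Huber inequality [19, Theorem 14.2] gives
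$$\mathbb E[\mathrm{Reg}(T)]+\mathbb E'[\mathrm{Reg}(T)]\ge\frac{\eta T}2\big(\mathbb P(E)+\mathbb P'(E^c)\big)\ge\frac{\eta T}4e^{-\mathrm{KL}}.$$
Uniform efficiency yields $\liminf_T\mathrm{KL}/\log T\ge1$. Letting $\eta\downarrow0$ proves the claim. ∎

### D.1 Proof of Theorem 6

Give every agent the best arm $1$. Lemma 16 applies to every split $U$ and every $k\ne1$. There are finitely many splits. So for each $\eta>0$ and all large $T$, the vector $(1+\eta)(y_{i,k}(T))_i$ is feasible in the definition of $\Phi$. Hence $\liminf_T\sum_iy_{i,k}(T)\ge\Phi$. Summing over $k\ne1$ in (8) gives $C_K\ge(K-1)\Phi$. The limit follows from Corollary 2. ∎

### D.2 Proof of Theorem 7

Take the partition of Lemma 14 and give the agents in $F_m$ the best arm $m$. This is possible because $K\ge\rho\ge q+1$.

There are at least $qN/2-N\ge qN/4$ pairs $(i,m)$ with $m\le q$, $i\notin F_m$ and $|f(i)\cap F_m|\ge h$. For any such pair, move $i$ into class $m$. Agent $i$ then has at least $h$ contacts in its class. Every other agent had at least $h+1$ and loses at most one. The assignment remains homophilous, so Lemma 16 gives $\liminf_Ty_{i,m}(T)\ge1$. Summing over these pairs in (8) proves the theorem. ∎
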